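# JOINT CONTRAST FUNCTIONS CAN SELECT THE WORST MIXTURE OF NON LINEAR SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrast function can extract one source from a convolutive mixture even when the sources are not linear processes. We ask whether some criterion can extract all of them at once, and how wrong the usual joint criteria can be. We study criteria that are maximized over square paraunitary filters and are continuous for the convergence of finite dimensional distributions under a moment bound. For every such criterion obtained by summing a contrast over the outputs, we construct identifiable, finitely dependent sources on which the failure is complete: at every nearly optimal filter, each output takes almost the same power from each source. The same holds for the entropy and log-determinant criterion, without the paraunitary constraint. More generally, no continuous criterion, even one using cross statistics and several lags, forces its maximizing sequences to separate all such sources. The sources we construct depend on the criterion.

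## 1. INTRODUCTION

In convolutive blind source separation, $M\ge 2$ independent stationary signals $s=(s_1,\dots,s_M)^T$ are observed through an unknown filter $H(z)$ of full column rank. As in [1], we normalize the sources to be centered, decorrelated and of unit variance. A separator with $M$ outputs produces

$$r(n)=[G(z)]s(n),$$

where the global filter $G$ is the product of the separator and of $H$. If the outputs are whitened, $G$ is paraunitary, that is, unitary at almost every frequency. A *joint* method selects $G$ by maximizing a single function of the law of $r$.

For i.i.d. sources, the marginal laws of the outputs suffice. Comon [2] and Moreau and Pesquet [3] use sums of functions of the output cumulants. The mutual information approach leads to a sum of marginal entropies corrected by a log-determinant [4].

Simon, Loubaton, Vignat, Jutten and d'Urso [1] showed that contrasts of the marginal law still apply to sources that are not linear processes, provided the sources are extracted one at a time. They doubted that this would carry over to joint contrasts such as [2], but gave no argument. Valid joint criteria for such sources are known, notably those of Yellin and Weinstein [5] and of Castella, Pesquet and Petropulu [6]. These are built from higher order spectra, which involve all lags. The negative results we know concern particular criteria, such as Rényi entropies for instantaneous mixtures [7] or the constant modulus criterion for a correlated source [8].

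We ask whether *any* design of a joint criterion with fading memory can work, and how large the error of the existing ones can be. We obtain three answers.

- Every continuous sum of marginal contrasts has sources for which all nearly optimal paraunitary filters give each source a share close to $1/M$ of each output (Theorem 1). This concerns the global optimum of the exact criterion.
- No continuous criterion of the whole output law makes all maximizing sequences of paraunitary filters separating, for all sources in our class (Theorem 2).
- The conclusion of Theorem 1 also holds for the entropy and log-determinant criterion (Theorem 3).

Our sources are finite sums of moving averages of Poisson and Gaussian noises. Their mixtures are identifiable, and kurtosis maximization extracts a source from them.

The proofs borrow two ideas. One is the gap between scalar and vector valued functions of modulus one that underlies the little Grothendieck inequality (see [9]). The other is the profile decomposition of concentration compactness [10, 11].

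Section 2 defines the criteria and the sources. Section 3 contains the construction and treats marginal criteria. Section 4 treats criteria with memory, and Section 5 specializes to cumulants and to entropy.

## 2. JOINT CRITERIA: DEFINITIONS AND EXAMPLES

Signals and filter coefficients are real. A filter $f(z)=\sum_n f[n]z^{-n}$ is viewed as a function on the unit circle, and $\int$ is the mean over the circle. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_q$ for the entrywise $\ell^q$ norm, and $\|f\|^2=\int|f|^2$. The conjugate exponent of $q$ is $q'$. A signal is *white* if it is strictly stationary and centered, with identity spectral density. The $M$-variate white Gaussian noise is denoted by $w$.

If a row filter $g=(g_1,\dots,g_M)$ has $\|g\|=1$, then $\|g_k\|^2$ is the *share* of source $k$ in the power of $[g]s$. The row is *$\delta$-uniform* if all its shares are within $\delta$ of $1/M$. A matrix filter is $\delta$-uniform if all its rows are. A paraunitary filter is *separating* if each row has a single nonzero entry.

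### 2.1. Criteria

Fix an even integer $Q\ge4$. A white signal $r$ is *admissible* if $E|r(0)|^Q<\infty$ and $r$ has an independent additive white Gaussian component of variance $1/2$. We write $r^N\Rightarrow r$ if the finite dimensional distributions converge and $\sup_N E|r^N(0)|^Q<\infty$.

**Definition 1.** *A continuous criterion is, for some $Q$, a real function $J$ of the law of an admissible $M$-variate signal such that $J(r^N)\to J(r)$ whenever $r^N\Rightarrow r$. It is marginal if it depends only on the $M$ individual laws of $r_1(0),\dots,r_M(0)$. It is additive if $J(r)=\sum_i C(r_i(0))$.*

By tightness and uniform integrability, a sequence of admissible signals with bounded $Q$-th moments has a subsequence converging to an admissible signal. Hence $J$ is bounded on such families. A marginal criterion is also continuous as a function of the marginal laws, as one sees by using i.i.d. signals with independent components.

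Any continuous function of finitely many cumulants or cross cumulants, at any lags, is a continuous criterion: take $Q$ larger than their orders.

The sum of the marginal entropies is continuous too. Indeed, the Gaussian component makes the densities $p$ uniformly bounded and pointwise convergent. Moreover $|p\log p|\le \text{const}\cdot p^{3/4}$, and Hölder's inequality gives $\int_{|t|>T}p^{3/4}dt\le(\int_{|t|>T}t^{-6}dt)^{1/4}$.

Put $\varepsilon_0=1/(2M)$. Let $\xi$ be the white $M$-variate signal whose entries $\xi_k(n)$ are all independent, each being the sum of a centered Poisson variable of intensity $\varepsilon_0$ and an independent Gaussian variable.

If $C$ is continuous and is a contrast in the sense of [1] on the non Gaussian admissible laws, the additive criterion satisfies

$$J(\xi)>J(w).\tag{1}$$

This is Donoho's argument [12]: $C$ decreases strictly along the normalized sums of $2^n$ independent copies of $\xi_1(0)$, and these sums tend to a Gaussian variable. Inequality (1) also holds when $C$ is a strictly increasing function of $|\mathrm{cum}_q|$, $q\geq3$.

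### 2.2. Sources

A *pulse system* is a finite or countable family $\mathcal A=(\lambda_j,a_j)_j$ of intensities $\lambda_j>0$ and scalar filters $a_j$. It is *elementary* if it is finite and all the $a_j$ are FIR. Set

$$S_q=\sum_j\lambda_j|a_j|^q,\qquad \sigma(\mathcal A)=\int S_2 .$$

When $S_2\le1/2$ almost everywhere, define the admissible signal

$$x_{\mathcal A}=\sum_j[a_j]u_j+v.$$

Here $u_j$ is an i.i.d. centered Poisson sequence of intensity $\lambda_j$, the signal $v$ is Gaussian with spectral density $1-S_2$, and all are independent.

Let $\psi(t)=e^{\mathrm it}-1-\mathrm it+t^2/2$ and $\Psi(a)=\sum_n\psi(a[n])$. Then

$$\log E\exp\big(\mathrm i[f]x_{\mathcal A}(0)\big)=-\tfrac12\|f\|^2+\sum_j\lambda_j\Psi(fa_j).\tag{2}$$

Since $|\psi(t)|\le t^2$ and $|\psi'(t)|\le t^2/2$, we have

$$|\Psi(a)|\le\|a\|^2,\qquad|\Psi(a)-\Psi(b)|\le(\|a\|^2+\|b\|^2)\sup_n|a[n]-b[n]|.\tag{3}$$

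For $q\ge3$, whenever the right side is finite,

$$|\mathrm{cum}_q\,x_{\mathcal A}(0)|\le\sum_{j,n}\lambda_j|a_j[n]|^q\le\int S_q .\tag{4}$$

The *flattened* system $(\lambda_j,a_j[n])_{j,n}$ has constant pulses. Its $S_2$ equals $\sigma(\mathcal A)$, and its $S_Q$ is at most $\int S_Q$. If $\sigma(\mathcal A)\le1/2$, we denote its marginal law by $\mu_{\mathcal A}$. By (2), this is the law of $x_{\mathcal A}(0)$ whenever the latter is defined.

**Definition 2.** *$\mathcal S$ is the class of source vectors with independent components, each of the form $x_{\mathcal A}$ for an elementary system with at least one nonzero pulse.*

These sources are finitely dependent and have moments of all orders. The separation problem is well posed for them in two senses.

First, their mixtures are identifiable. If source $k$ has the system $(\lambda_{kj},a_{kj})_j$ and $G$ is paraunitary, then

$$\sum_n\mathrm{cum}\big(r_i(0),r_i(0),r_l(n),r_l(n)\big)=\sum_{k,j}\lambda_{kj}\|G_{ik}a_{kj}\|^2\|G_{lk}a_{kj}\|^2.\tag{5}$$

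A nonzero FIR filter has finitely many zeros. So (5) vanishes for all $i\ne l$ only if $G$ is separating.

Second, the extraction step of [1] works. Every nonzero filtered version of a source has a positive fourth cumulant, and $\Lambda=\max_k\sup_{\|f\|=1}\mathrm{cum}_4([f]s_k(0))$ is finite. For $\|g\|=1$,

$$0<\mathrm{cum}_4([g]s(0))\le\Lambda\sum_k\|g_k\|^4\le\Lambda\max_k\|g_k\|^2.\tag{6}$$

A row that reaches a fraction $1-\eta$ of the optimal kurtosis therefore takes a share at least $1-\eta$ from one source.

## 3. CRITERIA BASED ON THE MARGINAL LAWS

**Theorem 1.** *Let $J$ be a continuous marginal criterion satisfying (1), and let $\delta>0$. There exist $s\in\mathcal S$ and $\eta>0$ with the following property. If $G$ is paraunitary and $J([G]s)$ is within $\eta$ of its supremum over paraunitary filters, then some row of $G$ is $\delta$-uniform. If $J$ is additive, $s$ and $\eta$ can be chosen so that every row of such a $G$ is $\delta$-uniform.*

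We shall pass Poisson noises through the rows of a unitary matrix that varies rapidly with the frequency. This spreads the pulses over many samples. A filter can concentrate them fully again only by undoing that matrix, and to do so it must use all the sources equally.

### 3.1. Three lemmas

For $0<\varepsilon\le\varepsilon_0$, let $\mathcal Y(\varepsilon)$ be the set of $M$-variate signals with independent components $x_{\mathcal A}$, each satisfying $S_2\le\varepsilon$ and $S_Q\le1$. Put $m(\varepsilon)=\sup_{\mathcal Y(\varepsilon)}J$.

**Lemma 1.** *Let $J$ be any continuous criterion. Then $m(\varepsilon)$ is finite, and it is unchanged if only elementary systems are allowed. If $m(\varepsilon_0)>J(w)$, then for every $\theta\in(0,1)$ there is $\varepsilon\le\varepsilon_0$ such that $J(w)\le m(\theta\varepsilon)<m(\varepsilon)$.*

**Proof.** For $2\le q\le Q$ we have $S_q\le S_2+S_Q$. By (4), the $Q$-th moments are bounded on $\mathcal Y(\varepsilon_0)$, so $m$ is finite.

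Keeping finitely many pulses and replacing them by their Fejér means of a common order preserves the bounds on $S_2$ and $S_Q$, by Jensen's inequality. These approximations converge by (2), (3) and dominated convergence.

Finally, the last term of (2) has modulus at most $\varepsilon\|f\|^2$. Hence $m(\varepsilon)$ decreases to $J(w)$ as $\varepsilon\to0$, and the sequence $m(\theta^n\varepsilon_0)$ is not constant. ∎

Let $0<\tau\le1$. Let $U$ be a random unitary matrix which is Haar distributed with probability $\tau$, and is a uniformly chosen permutation matrix otherwise. Its law is invariant under conjugation and under row permutations. In each of the two cases, its rows $U_k$ satisfy $E\,U_k^*U_k=I/M$.

For a complex $M\times M$ matrix $X$ with rows $X_k$, put

$$T(X,U)=(X_1U_1^*,\dots,X_MU_M^*).$$

Then $E|X_kU_k^*|^2=|X_k|^2/M$, so that

$$E|T(X,U)|\le M^{-1/2}|X|.\tag{7}$$

**Lemma 2.** *If $\tau>0$ is small enough in terms of $M$ and $Q$, there are $\gamma\in(0,1)$ and $K<\infty$ such that, for all $X,k,l$:*

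*(a) $E|X_kU_k^*|\le(\gamma/M)^{1/2}|X_k|$;*

*(b) $\big||X_k|^2-|X_l|^2\big|\le K\,E\big||T(X,U)|^2-1\big|$;*

*(c) $E|T(X,U)|\le M^{-1/Q'}|X|_{Q'}$.*

**Proof.** (a) The support of $U_k$ is the whole unit sphere. As $M\ge2$, the variable $|X_kU_k^*|$ is not constant when $X_k\ne0$. The Cauchy–Schwarz inequality is therefore strict, and compactness gives $\gamma<1$.

(b) Let $k\neq l$ and $B=X_k^*X_k-X_l^*X_l$. Exchanging rows $k$ and $l$ of $U$ preserves its law and decreases $|T|^2$ by $U_kBU_k^*-U_lBU_l^*$. Thus

$$E|U_kBU_k^*-U_lBU_l^*|\le2E\big||T(X,U)|^2-1\big|.$$

The left side is a seminorm on Hermitian matrices. It vanishes only on multiples of $I$, because $U$ has full support. It is therefore equivalent to $\lambda_{\max}(B)-\lambda_{\min}(B)$. Our $B$ has at most one positive and at most one negative eigenvalue, so $|\mathrm{tr}B|\le\lambda_{\max}(B)-\lambda_{\min}(B)$. This proves (b).

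(c) Let $g=T/|T|$, with $g=0$ when $T=0$, and let $c_{ki}=M\,E[g_kU_{ki}]$. Then $M\,E|T|=\sum c_{ki}\overline{X_{ki}}$. By Hölder's inequality, it suffices to show that $\sum|c_{ki}|^Q\le M$.

Write $c=(1-\tau)c'+\tau c''$ by conditioning on the permutation and Haar cases. Bessel's inequality gives $|c'|^2\le M$ and $|c''|^2\le M$. In the permutation case $E|U_{ki}|=1/M$, so $|c'_{ki}|\le1$. Hence, for $\tau\le1/2$,

$$\Delta:=M-|c|^2\ge\tau(1-\tau)|c'-c''|^2,\qquad|c-c'|^2=\tau^2|c'-c''|^2\le2\tau\Delta .$$

Put $t_{ki}=|c_{ki}|^2$ and $u=\sum(t_{ki}-1)_+$. Since $(t_{ki}-1)_+\le(\sqrt M+1)|c_{ki}-c'_{ki}|$, we get $u^2\le K_1\tau\Delta$, with $K_1$ depending only on $M$. As $\Delta\le M$, we may assume that $u\le1/2$.

Let $\beta=Q/2$. The numbers $\min(t_{ki},1)$ lie in $[0,1]$ and have sum $M-\Delta-u$. By convexity,

$$\sum\min(t_{ki},1)^\beta\le M-1+(1-u-\Delta)_+^\beta,\qquad\sum(t_{ki}^\beta-1)_+\le(1+u)^\beta-1.$$

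Moreover,

$$(1-u-\Delta)_+^\beta\le(1-u)^\beta-(1-u)^{\beta-1}\min(\Delta,1-u)\le(1-u)^\beta-2^{-\beta}\Delta/M.$$

Finally, $(1+u)^\beta+(1-u)^\beta-2\le K_2u^2$, with $K_2$ depending only on $Q$. Adding these estimates gives

$$\sum|c_{ki}|^Q\le M+\big(K_1K_2\tau-2^{-\beta}/M\big)\Delta,$$

which is at most $M$ for small $\tau$. ∎

We fix such a $\tau$. Choose a 1-periodic Borel function $V$ whose law under Lebesgue measure on $[0,1]$ is that of $U$. Define a paraunitary filter with real coefficients by

$$U^N(e^{\mathrm i\omega})=V(N\omega^2),\qquad U^N(e^{-\mathrm i\omega})=\overline{V(N\omega^2)},\qquad0<\omega<\pi .$$

The next lemma holds for every value of $\tau$.

**Lemma 3.** *(a) For every continuous $F$, the Fourier coefficients of $F(U^N)-EF(U)$ tend to zero uniformly.*

*(b) Let $X^N=\sum_{p\le P}z^{-n_p^N}Z^p$, where the $Z^p$ are fixed matrix trigonometric polynomials and the integers $n_p^N$ are arbitrary. For every continuous $F$,*

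$$\int F(X^N,U^N)-\int E\,F(X^N,U)\to0 .$$

**Proof.** (a) On each half circle, the function has the form $\varphi(N\omega^2)$, with $\varphi$ bounded, periodic and of mean zero. The law of $N\omega^2$ modulo 1 tends to the uniform law in total variation. By $L^1$ approximation, it is thus enough to treat $\varphi(t)=e^{2\pi\mathrm ilt}$ with $l\ne0$. Van der Corput's second derivative estimate [13, Ch. VIII] bounds $|\int_0^\pi e^{\mathrm i(2\pi lN\omega^2+n\omega)}d\omega|$ by $\text{const}\cdot N^{-1/2}$, uniformly in $n$.

(b) The $X^N$ are uniformly bounded. By the Stone–Weierstrass theorem, we may take $F=F_1(X)F_2(U)$, with $F_1$ a polynomial in $X$ and $\overline X$. Then $F_1(X^N)$ is a combination of boundedly many powers of $z$ with bounded coefficients, and (a) applies. ∎

### 3.2. Construction of the sources

Let $x$ be a *target* signal with independent components, given by elementary systems $(\lambda_{ij},b_{ij})_j$, $i=1,\dots,M$. Assume that some pulse is nonzero, and that each system satisfies $S_2\le\varepsilon\le\varepsilon_0$ and $S_Q\le L$.

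Let $A^N$ be a Fejér mean of $U^N$ with $\|A^N-U^N\|\le1/N$. It is FIR, and its rows have norm at most 1 at every frequency. Let $s^N$ have independent components, the $k$-th being given by the pulse system

$$\big(\lambda_{ij}/M,\;MA^N_{ki}b_{ij}\big)_{i,j}.\tag{8}$$

This system has $S_2\le M\varepsilon\le1/2$. Since $\|A^N_{ki}\|^2\to1/M$, we have $s^N\in\mathcal S$ for large $N$. Put $K_0=8+4K$, which depends only on $M$ and $Q$.

**Proposition 1.** *(a) All shares of the paraunitary filter $G_0^N=(U^N)^*$ tend to $1/M$, and $[G_0^N]s^N\Rightarrow x$.*

*(b) Let $g^N$ be rows with $\|g^N\|=1$, given for infinitely many $N$. Along a subsequence, the law of $[g^N]s^N(0)$ converges, with bounded moments of every order, to a law $\mu_{\mathcal A}$ such that $\sigma(\mathcal A)\le\varepsilon$ and*

$$\limsup_N\max_k\Big|\|g_k^N\|^2-\frac1M\Big|\le K_0\Big(\sqrt{1-\sigma(\mathcal A)/\varepsilon}+\limsup_N\big\||g^N|-1\big\|\Big).\tag{9}$$

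*(c) If moreover $|g^N|=1$ almost everywhere, then $\mathcal A$ satisfies $S_2\le\varepsilon$ and $S_Q\le L$, and $[g^N]s^N\Rightarrow x_{\mathcal A}$. If in addition each $g^N$ has a single nonzero entry, then $\mathcal A$ satisfies $S_2\le\gamma\varepsilon$.*

**Proof.** Consider any rows $g^N$ of bounded norm. The pulses in (8) are uniformly bounded functions, and their number and intensities are fixed. Hence each cumulant of $[g^N]s^N(0)$ is bounded.

The Fourier coefficients of $b_{ij}g_k^N(A^N_{ki}-U^N_{ki})$ are uniformly $O(1/N)$, by Cauchy–Schwarz. So (2) and (3) give

$$\log E\exp\big(\mathrm i[g^N]s^N(0)\big)=-\tfrac12\|g^N\|^2+\sum_{k,i,j}\frac{\lambda_{ij}}M\Psi\big(Mb_{ij}g_k^NU^N_{ki}\big)+o(1).\tag{10}$$

*Step 1: proof of (a).* The claim on the shares follows from Lemma 3(a). Take $g^N=fG_0^N$, with $f$ a fixed FIR row. By the same lemma, the coefficients of

$$g_k^NU^N_{ki}=\sum_lf_l\overline{U^N_{kl}}U^N_{ki}$$

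converge uniformly to those of $f_i/M$. By (3), expression (10) tends to $-\frac12\|f\|^2+\sum_{i,j}\lambda_{ij}\Psi(f_ib_{ij})$. This is the value for $[f]x(0)$, which proves (a).

*Step 2: the limit law.* Let $\|g^N\|=1$ and $W^N_{ki}=g_k^NU^N_{ki}$, so that $\|W^N\|=1$. Along a subsequence, there are finitely or countably many matrix filters $\phi^p$ and integers $n_p^N$ such that:

- $|n_p^N-n_{p'}^N|\to\infty$ for $p\ne p'$;
- $z^{n_p^N}W^N\to\phi^p$ weakly, and $\sum_p\|\phi^p\|^2\le1$;
- the remainders $R_P^N=W^N-\sum_{p\le P}z^{-n_p^N}\phi^p$ satisfy $\lim_P\limsup_N\sup_n|R_P^N[n]|=0$.

We recall the standard argument. Take for $n_p^N$ the position of a largest coefficient of $R^N_{p-1}$, and for $\phi^p$ a weak subsequential limit of $z^{n_p^N}R^N_{p-1}$. Stop if $\phi^p=0$. The shifts diverge from the earlier ones, because $R_{p-1}^N$ recentered at an earlier shift tends weakly to zero. Also,

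$$\|R^N_{p-1}\|^2-\|R_p^N\|^2\to\|\phi^p\|^2\ge\lim_N\sup_n|R^N_{p-1}[n]|^2 .$$

A diagonal extraction gives the three properties.

The function $\Psi$ is shift invariant, and it is additive over filters whose coefficients have disjoint supports. Together with (3), this gives $\Psi(bW^N_{ki})\to\sum_p\Psi(b\phi^p_{ki})$ for every FIR filter $b$.

Now apply (10) to $fg^N$, with $f$ a scalar FIR filter. The sum in (10) converges to the sum in (2) for the system

$$\mathcal A=\big(\lambda_{ij}/M,\;M\phi^p_{ki}b_{ij}\big)_{p,k,i,j}.$$

This system satisfies

$$S_2\le\varepsilon M\sum_p|\phi^p|^2,\qquad S_Q\le LM^{Q-1}\sum_p|\phi^p|_Q^Q.\tag{11}$$

We have $\|fg^N\|=\|f\|$ if $f$ is constant or if $|g^N|=1$. The convergences in (b) and (c) therefore follow once the stated bounds on $\mathcal A$ are proved.

*Step 3: the bounds in (b).* Form $X^N$ as in Lemma 3(b), with the shifts of Step 2, and set $Z^p=0$ for $p>P$. Let $h^N=T(X^N,U^N)$. Then

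$$\langle g^N,h^N\rangle=\langle W^N,X^N\rangle\to\sum_p\langle\phi^p,Z^p\rangle.\tag{12}$$

By Lemma 3(b), $\|h_k^N\|^2-\|X_k^N\|^2/M\to0$. Also $\|X^N\|^2\to\sum_p\|Z^p\|^2$. Consequently,

$$\|g^N-h^N\|^2\to1-M\sum_p\|\phi^p\|^2+\frac1M\sum_p\|Z^p-M\phi^p\|^2 .$$

The last sum can be made arbitrarily small. Hence $1-M\sum_p\|\phi^p\|^2=d^2$ for some $d\in[0,1]$, and (11) gives $\sigma(\mathcal A)\le\varepsilon(1-d^2)$.

Let $d<d_1<2$, and choose the $Z^p$ so that $\lim\|g^N-h^N\|<d_1$. Put $e=\limsup\||g^N|-1\|$. For large $N$ we have $\|h^N\|\le3$, and thus

$$\limsup_N\int\big||h^N|^2-1\big|\le4(d_1+e).$$

Lemma 3(b) and Lemma 2(b) now yield

$$\limsup_N\big|\|h^N_k\|^2-\|h^N_l\|^2\big|\le4K(d_1+e)/M.$$

For large $N$ we also have $\big|\|g^N_k\|^2-\|h^N_k\|^2\big|\le4d_1$. Any two shares therefore differ asymptotically by at most $K_0(d_1+e)$. The shares sum to 1, so letting $d_1\downarrow d$ proves (9).

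*Step 4: the bounds in (c).* Assume that $|g^N|=1$. Let $q\ge2$, and let $\mathcal I$ be a set of entries such that $E|T(X,U)|\le\kappa|X|_{q'}$ for all $X$ supported on $\mathcal I$. We claim that

$$\sum_p\sum_{(k,i)\in\mathcal I}|\phi^p_{ki}|^q\le\kappa^q\quad\text{almost everywhere.}\tag{13}$$

Take the $Z^p$ supported on $\mathcal I$. By (12) and Lemma 3(b),

$$\Big|\sum_p\langle\phi^p,Z^p\rangle\Big|\le\limsup_N\int|h^N|\le\kappa\limsup_N\int|X^N|_{q'} .$$

Since $q'\le2$, the norm $|X|_{q'}$ is a concave function of the numbers $|X_{ki}|^2$. On any fixed arc, the mean of $|X^N_{ki}|^2$ tends to that of $\sum_p|Z^p_{ki}|^2$, by the Riemann–Lebesgue lemma. Apply Jensen's inequality on each arc of a partition, let $N\to\infty$, and then refine the partition. We obtain

$$\limsup_N\int|X^N|_{q'}\le\int\Big(\sum_{k,i}\Big(\sum_p|Z^p_{ki}|^2\Big)^{q'/2}\Big)^{1/q'}\le\int\Big(\sum_{p,k,i}|Z^p_{ki}|^{q'}\Big)^{1/q'} .$$

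Trigonometric polynomials are dense in $L^1$. For each $P$, the duality between $L^1(\ell^{q'})$ and $L^\infty(\ell^q)$ gives (13) with the sum restricted to $p\le P$. Letting $P$ increase proves the claim.

Apply (13) to all the entries, first with (7) and then with Lemma 2(c). By (11), $S_2\le\varepsilon$ and $S_Q\le L$.

Finally, suppose that each $g^N$ has a single nonzero entry. We may assume that its position $k$ is fixed. Only row $k$ of each $\phi^p$ can then be nonzero. Applying (13) to this row, with Lemma 2(a), gives $S_2\le\gamma\varepsilon$. ∎

### 3.3. Proof of Theorem 1

Choose $\theta\in(0,1)$ with $K_0\sqrt{1-\theta}<\delta$. Since $\xi\in\mathcal Y(\varepsilon_0)$, inequality (1) and Lemma 1 provide $\varepsilon$ with $m(\theta\varepsilon)<m(\varepsilon)$. They also provide an elementary target $x\in\mathcal Y(\varepsilon)$ with

$$J(x)>m_0:=\frac{M-1}M\,m(\varepsilon)+\frac1M\,m(\theta\varepsilon).$$

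As $m_0\ge J(w)$, the target has a nonzero pulse. Construct $s^N$ from $x$, with $L=1$.

Suppose that the conclusion fails for $s^N$ and $\eta=1/N$, for all large $N$. Let $G^N$ be filters that witness this failure. They are within $1/N$ of the supremum, so Proposition 1(a) gives

$$\liminf_NJ([G^N]s^N)\ge J(x)>m_0.\tag{14}$$

Apply Proposition 1(b) and (c) to the $M$ rows in turn. Along a subsequence, the marginal laws of the outputs converge to laws $\mu_{\mathcal A_i}$, with $S_2\le\varepsilon$ and $S_Q\le1$. If row $i$ fails to be $\delta$-uniform along this subsequence, (9) forces $\sigma(\mathcal A_i)\le\theta\varepsilon$. By flattening, $\mu_{\mathcal A_i}$ is then the marginal law of a component of a signal in $\mathcal Y(\theta\varepsilon)$.

For the first assertion, failure means that no row is $\delta$-uniform. The limit of $J([G^N]s^N)$ is then at most $m(\theta\varepsilon)\le m_0$, which contradicts (14).

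For the additive assertion, some row is not $\delta$-uniform, and we may take its index fixed. Its contribution to the limit is at most $m(\theta\varepsilon)/M$. Every other row contributes at most $m(\varepsilon)/M$. The limit is again at most $m_0$, which contradicts (14). ∎

## 4. CRITERIA WITH MEMORY

One might hope to repair a joint criterion by adding lags, or statistics linking different outputs. Call $J$ *reliable* if, for every $s\in\mathcal S$ and every maximizing sequence of paraunitary filters, the matrices of shares approach the set of permutation matrices. By (6), the kurtosis has the corresponding property for the extraction of one source.

**Theorem 2.** *No continuous criterion $J$ is reliable. More precisely:*

*(a) Suppose that $J([D]\xi)>J(w)$ for some separating $D$. Then, for every $\delta>0$, there exist $s\in\mathcal S$ and a $\delta$-uniform paraunitary filter $G_0$ such that*

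$$J([G_0]s)>\sup_{D\ \mathrm{separating}}J([D]s).$$

*(b) Otherwise, there are paraunitary filters $G^N$, all of whose shares tend to $1/M$, such that*

$$\lim_NJ([G^N]\xi)\ge\sup_{D\ \mathrm{separating}}J([D]\xi).$$

**Proof.** (a) The signal $[D]\xi$ belongs to $\mathcal Y(\varepsilon_0)$. Lemma 1, with $\theta=\gamma$, gives $\varepsilon$ and an elementary target $x\in\mathcal Y(\varepsilon)$ with $J(x)>m(\gamma\varepsilon)\geq J(w)$. Construct $s^N$ from $x$.

For any separating filters $D^N$, the components of $[D^N]s^N$ are independent. By Proposition 1(c), every subsequence of these signals has a further subsequence converging to an element of $\mathcal Y(\gamma\varepsilon)$. Therefore

$$\limsup_N\ \sup_{D\ \mathrm{separating}}J([D]s^N)\le m(\gamma\varepsilon)<J(x)=\lim_NJ([G_0^N]s^N).$$

Any large $N$ gives the result.

(b) Take $G^N=U^N$, constructed now with $\tau=1$. Since $EU=0$, Lemma 3(a) shows that its coefficients tend uniformly to zero, while its shares tend to $1/M$. By (2) and (3), $[G^N]\xi\Rightarrow w$. This proves (b).

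It remains to deduce that $J$ is not reliable. Suppose that, for some $s\in\mathcal S$, the shares of a maximizing sequence $G^N$ approach permutation matrices. Replace the dominant entry $g$ of each row by $g/|g|$ (by 1 where $g=0$), and the other entries by zero. This gives separating filters $D^N$. Since $\|g-g/|g|\|^2\le1-\|g\|^2$, we have $\|G^N-D^N\|\to0$.

Along a subsequence, $[G^N]s$ and $[D^N]s$ converge to the same law. The supremum of $J$ thus equals its supremum over separating filters. In case (a), this is false for the source vector just constructed. In case (b), if it holds for $\xi\in\mathcal S$, then $U^N$ is a maximizing sequence that does not separate. ∎

Alternative (b) cannot be omitted. Consider

$$J(r)=-\sum_{i\ne l}\sum_n2^{-|n|}\,\mathrm{cum}\big(r_i(0),r_i(0),r_l(n),r_l(n)\big)^2 .$$

This criterion is continuous. By (5), its exact maximizers are separating for every $s\in\mathcal S$. Yet for the source vector $\xi$, filters with nearly equal shares come arbitrarily close to the maximum.

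Theorem 2 does not conflict with criteria based on polyspectra, such as those of [5, 6]. A sum of squared cumulants over all lags, without decaying weights, is not continuous in the sense of Definition 1.

## 5. APPLICATION TO CUMULANTS AND ENTROPY

### 5.1. Marginal cumulants

For cumulants, the target can be taken to be $\xi$, with $\varepsilon=L=\varepsilon_0$. The sources are then

$$s_k=M\sum_{i=1}^M[A^N_{ki}(z)]u_{ki}+v_k,\tag{15}$$

where the $u_{ki}$ are centered Poisson noises of intensity $1/(2M^2)$ and the $v_k$ are Gaussian moving averages. A single such vector misleads all cumulants up to a given order.

**Corollary 1.** *Let $\delta>0$, and let $N$ be large in (15). Then $G_0^N$ is $\delta$-uniform. Moreover, let $g$ be any row of a paraunitary filter that is not $\delta$-uniform. For every order $3\le q<Q$, the value $|\mathrm{cum}_q([g]s(0))|$ is strictly smaller than the $q$-th cumulant of each output of $G_0^N$.*

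**Proof.** By Proposition 1(a), the first assertion holds, and the $q$-th cumulants of the outputs of $G_0^N$ tend to $\varepsilon_0$. Suppose that the second assertion fails for infinitely many $N$, with $q$ fixed. Proposition 1 gives a system $\mathcal A$ with $|\mathrm{cum}_q\,x_{\mathcal A}(0)|\ge\varepsilon_0$ and $S_Q\le\varepsilon_0$. By (9), $\sigma(\mathcal A)<\varepsilon_0$.

Put $\alpha=(Q-q)/(Q-2)>0$. Hölder's inequality gives $\int S_q\le\sigma(\mathcal A)^\alpha\varepsilon_0^{1-\alpha}<\varepsilon_0$. This contradicts (4). ∎

### 5.2. The entropy and log-determinant criterion

We now drop the paraunitary constraint. For a variable $y$ of unit variance, let $\mathcal N(y)$ be the entropy of a standard Gaussian variable minus that of $y$. For any $M\times M$ filter $G$ whose rows have unit $L^2$ norm, put

$$J_E(G)=\sum_i\mathcal N(r_i(0))+\int\log|\det G|,$$

where the value $-\infty$ is allowed. Up to its sign and a constant, this is the mutual information criterion for linear process sources [4]. That criterion is invariant under scaling of the rows, so the normalization is no restriction.

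**Theorem 3.** *For every $\delta>0$, there exist $s\in\mathcal S$ and $\eta>0$ such that every $G$ with $J_E(G)\ge\sup J_E-\eta$ is $\delta$-uniform.*

**Proof.** Let $\ell(t)=-\frac12\log(1-t)$. A variable of law $\mu_{\mathcal A}$ has an independent Gaussian component of variance $1-\sigma(\mathcal A)$. Adding an independent variable does not decrease entropy, so $\mathcal N(\mu_{\mathcal A})\le\ell(\sigma(\mathcal A))$.

Give each component of the target a single constant pulse $a$, of intensity $\varepsilon_0/a^2$. The entropy of $x_i(0)$ exceeds that of its Gaussian component by at most the discrete entropy of the Poisson variable. The latter tends to zero as $a\to\infty$. Given $\beta>0$, we can therefore fix $a$ such that

$$\sum_i\mathcal N(x_i(0))\ge M\ell(\varepsilon_0)-\beta .$$

Construct $s^N$ from this target, with $\varepsilon=\varepsilon_0$.

Let $G_i$ denote the rows of $G$. Hadamard's inequality and $\log t\le t-1$ give

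$$\int\log|\det G|\le\sum_i\int(|G_i|-1)=-\frac12\sum_i\big\||G_i|-1\big\|^2.\tag{16}$$

Each output has a Gaussian component of variance $1/2$, so $\sup J_E$ is finite.

Let $G^N$ be any filters within $1/N$ of this supremum for $s^N$. By Proposition 1(a), $\liminf J_E(G^N)\ge M\ell(\varepsilon_0)-\beta$. Apply Proposition 1(b) to each row, and extract further so that $\||G_i^N|-1\|\to e_i$. The continuity of the entropy, inequality (16) and $\ell'\ge1/2$ yield

$$\sum_i\big(\varepsilon_0-\sigma(\mathcal A_i)+e_i^2\big)\le2\beta .$$

We know that $\sigma(\mathcal A_i)\le\varepsilon_0$ for each $i$. By (9), along the subsequence, all shares of $G^N$ are asymptotically within

$$K_0\big(\sqrt{2\beta/\varepsilon_0}+\sqrt{2\beta}\big)$$

of $1/M$. Choose $\beta$ so that this number is less than $\delta$. If the theorem failed for $s^N$ and $\eta=1/N$ for all large $N$, the offending filters would contradict this bound. ∎

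## 6. CONCLUSION

For sources that are not linear processes, extracting one source and extracting all of them jointly require different statistics. On the class $\mathcal S$, the kurtosis of a single sample is enough for the first task. No continuous criterion on square paraunitary filters is reliable for the second. Sums of continuous marginal contrasts, and the entropy and log-determinant criterion, can even have all their near-maximizers at almost equal mixtures of the sources. This confirms the doubt expressed in [1].

These are worst case results for real signals and for separators with exactly $M$ outputs. The sources depend on the criterion and on $\delta$. Their memory is finite, but we have not estimated it.

## 7. REFERENCES

[1] C. Simon, Ph. Loubaton, C. Vignat, C. Jutten, G. d'Urso, "Separation of a class of convolutive mixtures: a contrast function approach", *Proc. ICASSP*, 1999.

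[2] P. Comon, "Contrasts for multichannel blind deconvolution", *IEEE Signal Processing Letters*, vol. 3, 1996, pp. 209-211.

[3] E. Moreau, J.-C. Pesquet, "Generalized contrasts for multichannel blind deconvolution of linear systems", *IEEE Signal Processing Letters*, vol. 4, 1997, pp. 182-183.

[4] D.-T. Pham, "Mutual information approach to blind separation of stationary sources", *IEEE Trans. Information Theory*, vol. 48, 2002, pp. 1935-1946.

[5] D. Yellin, E. Weinstein, "Criteria for multichannel signal separation", *IEEE Trans. Signal Processing*, vol. 42, 1994, pp. 2158-2168.

[6] M. Castella, J.-C. Pesquet, A. P. Petropulu, "A family of frequency- and time-domain contrasts for blind separation of convolutive mixtures of temporally dependent signals", *IEEE Trans. Signal Processing*, vol. 53, 2005, pp. 107-120.

[7] D.-T. Pham, F. Vrins, M. Verleysen, "On the risk of using Rényi's entropy for blind source separation", *IEEE Trans. Signal Processing*, vol. 56, no. 10, 2008.

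[8] J. P. LeBlanc, I. Fijalkow, C. R. Johnson, Jr., "CMA fractionally spaced equalizers: stationary points and stability under i.i.d. and temporally correlated sources", *Int. J. Adaptive Control and Signal Processing*, vol. 12, 1998, pp. 135-155.

[9] G. Pisier, "Grothendieck's theorem, past and present", *Bull. Amer. Math. Soc.*, vol. 49, 2012, pp. 237-323.

[10] P.-L. Lions, "The concentration-compactness principle in the calculus of variations. The locally compact case, part 1", *Ann. Inst. H. Poincaré, Analyse non linéaire*, vol. 1, 1984, pp. 109-145.

[11] P. Gérard, "Description du défaut de compacité de l'injection de Sobolev", *ESAIM Control Optim. Calc. Var.*, vol. 3, 1998, pp. 213-233.

[12] D. Donoho, "On minimum entropy deconvolution", *Applied Time Series Analysis II*, Academic Press, 1981, pp. 565-609.

[13] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.
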